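# Cut covering with degree bounds: half-integral rounding and its applications

Claude

*Autonomous unpublished manuscript*

**Abstract**

We consider cut covering problems with degree bounds on an arbitrary undirected graph, including the survivable network design problem. For that problem the best known additive error in the degrees grows linearly with the largest connectivity requirement, and this is unavoidable for integral roundings of the linear programming relaxation. We prove that the dependence disappears for half-integral roundings. For every symmetric, integer valued, quasi-supermodular requirement function, a fractional solution can be rounded to a half-integral one that meets all requirements and exceeds no degree bound by more than 4. Consequently, if the requirements are even and edges may be doubled, there is an integral solution that exceeds no degree bound by more than 9. The same holds for arbitrary pairwise requirements if each odd requirement may fall short by one. For arbitrary nonnegative costs, both results hold with cost at most $1/\varepsilon$ times the LP value, provided a degree bound $b$ is relaxed to $(1+O(\varepsilon))b+O(1)$. Without doubled edges, we obtain additive error 4 in the degrees and $O(\log n)$ in the connectivities.

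## 1 Introduction

Let $G=(V,E)$ be an undirected multigraph with $n$ vertices and no loops. Let $c\ge 0$ be edge costs, and let $b_v$ be integer degree bounds for the vertices in a set $D\subseteq V$. We study the integer program

$$
\begin{array}{lll}
\text{minimize} & c(x)=\sum_{e\in E}c_ex_e\\
\text{subject to} & x(\delta(v))\le b_v, & v\in D,\\
& x(\delta(S))\ge f(S), & S\subseteq V,\\
& x_e\in Z_+, & e\in E.
\end{array}
$$

Here $\delta(S)$ is the set of edges with exactly one end in $S$, and $x(A)=\sum_{e\in A}x_e$. A vector that satisfies the cut constraints *covers* $f$. We write $P_f(D,b)$ for the feasible region of the LP relaxation. In the survivable network design problem, $f(S)=\max\{r_{uv}:u\in S,\ v\notin S\}$, where $r_{uv}$ is the required number of edge disjoint paths between $u$ and $v$.

Bertsimas and Teo [2], extending work of Goemans and Bertsimas [6], studied the tightest possible bounds, $b_v=f(\{v\})$. They showed that for a large class of functions these bounds leave the LP value unchanged, which is the *parsimonious property*. For *even* functions in this class they also constructed integral solutions with these degrees [2, Theorem 15]. They round a solution for $f/2$, double it, and remove the excess degree by splitting off edges. The last step needs a complete graph with metric costs.

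On a general graph it is NP-hard even to decide feasibility, so one allows the degree bounds to be exceeded. For trees an additive error of 1 suffices (Fürer and Raghavachari [3], and Singh and Lau [14] for spanning trees with costs). For general requirements, the iterative rounding method of Jain [8] was developed in [10], [11] and [13], leading to the following result.

**Theorem 1 (Lau and Zhou [12])** *For the survivable network design problem, if $x\in P_f(D,b)$ and $x\le 1$, then there is a subgraph covering $f$ of cost at most $2c(x)$ in which each $v\in D$ has degree at most $\min\{b_v+3r_{\max},\,2b_v+2\}$.*

Lau and Singh [11] showed that an error of order $r_{\max}$ relative to the LP is necessary. Constant additive errors in connectivity are known when all pairs have the *same* requirement, by Hershkowitz, Klein and Zenklusen [7] and by Kumar and Swamy [9]. The latter authors also treat degree bounds, and they ask whether additive guarantees exist for more general survivable network design problems.

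We show that, for degrees, the dependence on the requirements is caused by parity alone, and that the evenness assumption of [2] removes it on every graph once edges may be doubled. Our main result is the following. The class of QS functions is defined in Section 2 and contains all survivable network design functions.

**Theorem 2 (Half-integral rounding)** *Let $f$ be a QS function and $x\in P_f(D,b)$.*

*(a) There is a vector $y$ covering $f$ such that $2y$ is integral, $\lfloor x\rfloor\le y\le\lceil x\rceil$, and*

$$y(\delta(v))\le b_v+4,\qquad v\in D.$$

*(b) For every $0<\varepsilon\le 1/3$ there is a vector $y$ covering $f$ such that $2y$ is integral, $\lfloor x\rfloor\le y\le\lceil x\rceil$, and*

$$c(y)\le \frac{c(x)}{\varepsilon},\qquad y(\delta(v))\le\frac{b_v+6}{1-2\varepsilon},\quad v\in D.$$

Our further contributions are:

1. For even QS functions, with doubled edges allowed, we obtain integral solutions with additive degree error 9. For the degree constraints of [2] the error is 8.
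2. For survivable network design with arbitrary requirements, again with doubled edges allowed, we obtain degree error 9 and at least $r_{uv}-1$ paths for every pair.
3. When edges cannot be doubled, we obtain degree error 4 and at least $r_{uv}-O(\log n)$ paths for every pair.
4. Each of these results has a version with cost $O(1/\varepsilon)$ times the LP value and degrees $(1+O(\varepsilon))b_v+O(1)$.
5. We show that exact connectivity with constant degree error relative to the LP needs both evenness and doubling.

All the solutions can be found in polynomial time for proper functions, and in particular for survivable network design.

Our algorithm uses the uncrossing technique of [8] and the relaxation of degree constraints from [10] and [14]. Treating an edge according to whether its ends are still constrained comes from Lau and Singh [11]. The two rounding thresholds follow Bansal, Khandekar and Nagarajan [1], who proved a similar tradeoff for intersecting supermodular functions in directed graphs.

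The new ingredient is a description of the extreme points at which these rules fail. Such a point has many disjoint tight sets, each met by just two undecided edges, both with fractional part $1/2$. These pairs of edges form a cycle. We fix the cycle at its half-integral values, and the integrality needed for later iterations survives.

Section 2 defines the set functions and recalls uncrossing. Section 3 proves Theorem 2. Section 4 derives the integral results and examines their assumptions. Section 5 treats rounding without doubled edges.

## 2 Quasi-supermodular set functions

Two sets $S,T$ *overlap* if $S\cap T$, $S\setminus T$ and $T\setminus S$ are nonempty. A family is *laminar* if no two of its members overlap. A *child* of a member $S$ is a maximal member properly contained in $S$.

We call $f:2^V\to Z$ a *QS function* if it satisfies the following conditions.

1. $f(\emptyset)=0$.
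2. Symmetry: $f(S)=f(V\setminus S)$ for all $S$.
3. Quasi-supermodularity: for all overlapping $S,T$,
$$f(S)+f(T)\le\max\{f(S\cap T)+f(S\cup T),\ f(S\setminus T)+f(T\setminus S)\}.$$

Condition 3 is also known as weak or skew supermodularity. The parsimonious functions of [2] are the nonnegative QS functions that are also node subadditive. We do not need subadditivity.

A function $f:2^V\to Z_+$ is *proper* if it satisfies Conditions 1 and 2, and $f(S\cup T)\le\max\{f(S),f(T)\}$ for all disjoint $S,T$. Proper functions are QS [5]. They model survivable network design, generalized Steiner trees, $T$-joins and point-to-point connection.

Let $x\ge0$ cover a QS function $f$, and let $F$ be a set of edges on which $x$ is positive. A set $S$ is *tight* if $x(\delta(S))=f(S)$. We write $\chi_S\in R^F$ for the incidence vector of $\delta(S)\cap F$. The following lemma is due to Jain [8]. We include the proof because we need to start from a prescribed family.

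**Lemma 1** *Every laminar family of tight sets can be extended to a laminar family $\mathcal T$ of tight sets such that the vectors $\chi_S$, $S\in\mathcal T$, span the vectors of all tight sets.*

**Proof:** Let $S,T$ be overlapping tight sets. Suppose first that $f(S)+f(T)\le f(S\cap T)+f(S\cup T)$. If $A$ is the set of edges between $S\setminus T$ and $T\setminus S$, then

$$f(S)+f(T)=x(\delta(S\cap T))+x(\delta(S\cup T))+2x(A).$$

Hence $S\cap T$ and $S\cup T$ are tight and $A\cap F=\emptyset$. It follows that $\chi_S+\chi_T=\chi_{S\cap T}+\chi_{S\cup T}$. In the other case of Condition 3, the same argument shows that $S\setminus T$ and $T\setminus S$ are tight and $\chi_S+\chi_T=\chi_{S\setminus T}+\chi_{T\setminus S}$.

Let $\mathcal T$ be the current family, and let $T$ be a tight set whose vector is outside its span. If $T$ overlaps some $S\in\mathcal T$, then one of the four sets above, say $T'$, is tight and has its vector outside the span. Every member of $\mathcal T$ is contained in $S$, contains $S$, or is disjoint from $S$. In each case, if it overlaps $T'$ then it overlaps $T$. Since $S$ does not overlap $T'$, the set $T'$ overlaps fewer members than $T$. Repeating this step gives a set that can be added to $\mathcal T$ and that increases its rank. □

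## 3 The half-integral rounding theorem

Throughout this section $f$ is a QS function and $x^0\in P_f(D,b)$ is the vector to be rounded. We fix $\varepsilon\in[0,1/3]$. The value $\varepsilon=0$ will give part (a) of Theorem 2.

### 3.1 The residual problem

The algorithm maintains:

- a set $F$ of *free* edges, all other edges being *fixed* at multiples of $1/2$;
- a set $W\subseteq D$ of constrained vertices, with real bounds $\beta_v$;
- a family of disjoint *sealed* subsets of $V\setminus W$.

The residual problem is

$$
\begin{array}{lll}
\text{minimize} & c(x)\\
\text{subject to} & x(\delta(v))\le \beta_v, & v\in W,\\
& x(\delta(S))\ge f(S), & S\subseteq V,\\
& \lfloor x^0_e\rfloor\le x_e\le\lceil x^0_e\rceil, & e\in F,
\end{array}
$$

where the fixed edges are held at their values. Two invariants will hold.

**(I1)** Every sealed set is tight and contains no end of a free edge.

**(I2)** If $S$ is a sealed set, or a single vertex outside all sealed sets, then $\delta(S)$ contains an even number of fixed edges of nonintegral value.

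Let $x$ be an extreme point of the residual problem at which every free edge is nonintegral. For $e\in F$ put $\varphi_e=x_e-\lfloor x_e\rfloor\in(0,1)$.

**Lemma 2** *There is a laminar family $\mathcal L$ with $|\mathcal L|=|F|$ whose vectors $\chi_S$ are linearly independent. Each member $S$ is a tight set or a singleton $\{v\}$ with $v\in W$ and $x(\delta(v))=\beta_v$. Each sealed set is contained in $S$ or disjoint from $S$. Moreover, $\varphi\cdot\chi_S$ is an integer, except possibly when $S=\{v\}$, $v\in W$ and $\beta_v\notin Z$.*

**Proof:** Apply Lemma 1 to the family of sealed sets, and add the singletons whose degree constraints hold with equality. The family is still laminar. Since $x$ is an extreme point and no free edge is at a bound, its vectors span $R^F$. Let $\mathcal L$ correspond to a basis.

A member $S$ of $\mathcal L$ has $\chi_S\neq0$, so by (I1) it is not contained in a sealed set. It is therefore a union of sealed sets and of vertices outside them. By (I2), the fixed edges of $\delta(S)$ have integral total value. Hence $\varphi\cdot\chi_S$ is an integer whenever $x(\delta(S))$ is. □

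### 3.2 The structure of extreme points

We call $M\in\mathcal L$ *pinned* if:

- $M\cap W=\emptyset$, and $M$ contains exactly two ends of free edges;
- the corresponding two edges have $\varphi_e=1/2$ and lead to two different vertices of $W$.

Pinned sets are pairwise disjoint, since two nested ones would have the same vector. For $v\in W$ define

$$g(v)=\sum_{e\in\delta(v)\cap F}(1-\varphi_e-\varepsilon).$$

Let $h=|W|$, let $\pi$ be the number of pinned sets, and let $\nu$ be the number of $v\in W$ with $\beta_v\notin Z$.

**Lemma 3** *Suppose that $F\ne\emptyset$, that $\varphi_e<1-2\varepsilon$ for all $e\in F$, and that $\varphi_e<\varepsilon$ for all $e\in F$ with no end in $W$. Then $h\ge1$ and*

$$\sum_{v\in W}g(v)\le 4h-2+\pi+\nu. \tag{1}$$

*If in addition $\varepsilon=0$ and $\nu=0$, then*

$$|F|\le 8h+2\pi. \tag{2}$$

**Proof:** In this proof all edges are free. An end of an edge is *inner* if it lies in $W$, and *outer* otherwise. We give the ends of each edge $e$ the following weights.

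| End of $e$ | Weight |
|---|---|
| inner | $(1-\varphi_e-\varepsilon)/2$ |
| outer, with the other end inner | $(1+\varphi_e+\varepsilon)/2$ |
| outer, with the other end outer | $1/2$ |

We use only three properties of these weights.

**(P1)** The two ends of an edge have total weight at most 1.

**(P2)** Every outer end has weight at least $1/2$.

**(P3)** Let $A$ be a nonempty set of edges with $\varphi(A)\in Z$, with one outer end chosen on each edge. The chosen ends have total weight at least 2, unless $A$ consists of two edges leading to $W$. In that case the weight is at least $3/2$.

The first two are immediate. For (P3), note that $\varphi(A)\ge1$, and that the case $|A|\ge4$ follows from (P2). Let $|A|\le3$. If at most one edge of $A$ led to $W$, we would have

$$\varphi(A)<\max\{3\varepsilon,\ (1-2\varepsilon)+2\varepsilon\}=1.$$

So at least two edges lead to $W$. If $|A|=2$, the weight is at least $1+\varphi(A)/2\ge3/2$. If $|A|=3$, the edges leading to $W$ have total fractional part at least $1-\varepsilon$. The weight is then at least $3/2+(1-\varepsilon+2\varepsilon)/2\ge2$. This proves (P3).

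Call a member of $\mathcal L$ *minor* if it is disjoint from $W$, and *major* otherwise. For $S\in\mathcal L$, let $S^\circ$ be the part of $S$ outside its children.

*Step 1: minor sets.* For a minor set $S$, let $\sigma(S)$ be the weight of the ends in $S$ minus the number of members of $\mathcal L$ contained in $S$, including $S$ itself. Call $S$ *closed* if every edge with an end in $S$ leads to $W$. Call $S$ *weak* if it is closed and contains exactly two ends. We claim that

$$\sigma(S)\ge \tfrac12\ \text{ if $S$ is weak},\qquad \sigma(S)\ge1\ \text{ otherwise}. \tag{3}$$

We use induction on $|S|$. The value $\sigma(S)$ equals the weight in $S^\circ$, plus the sum of $\sigma$ over the children, minus 1. Consider

$$a=\chi_S-\sum_{C\text{ child of }S}\chi_C .$$

By Lemma 2, $a\ne0$ and $\varphi\cdot a\in Z$. An edge with an end in a closed child leaves both that child and $S$, so its entry in $a$ is zero. There are three cases.

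- *At least two children are not closed.* Each has $\sigma\ge1$, so $\sigma(S)\ge1$.

- *Exactly one child $C$ is not closed.* Then $a$ is $+1$ on the edges from $S^\circ$ to $V\setminus S$, is $-1$ on the edges from $S^\circ$ to $C$, and is zero elsewhere. Its support has at least two edges, since no single $\varphi_e$ is an integer. Thus $S^\circ$ has weight at least 1, and $\sigma(S)\ge\sigma(C)\ge1$.

- *All children are closed, or there are none.* Then $a$ is the incidence vector of the set $A$ of edges from $S^\circ$ to $V\setminus S$. By (P3), $S^\circ$ has weight at least $3/2$. By (P2) and (P3), it has weight at least 2 unless its only ends belong to two edges leading to $W$. Every child adds at least $1/2$. Hence $\sigma(S)\ge1$ unless $S$ is weak, and $\sigma(S)\ge1/2$ in any case.

This proves (3).

If $h=0$, all members of $\mathcal L$ are minor. Summing (3) over the maximal members shows that the total weight exceeds $|\mathcal L|=|F|$, contrary to (P1). Hence $h\ge1$.

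*Step 2: major sets.* Call a major set $S$ *regular* if it has a child $C$ with $C\cap W=S\cap W$. The major sets that are not regular have distinct intersections with $W$. These intersections form a laminar family of nonempty subsets of $W$, so there are at most $2h-1$ such sets.

Let $S$ be regular. Its *ring* $S\setminus C$ consists of $S^\circ$ and the minor children of $S$. Let $\rho(S)$ be the weight in $S^\circ$ plus the sum of $\sigma$ over the minor children. Each end in $S^\circ$ and each minor child contributes at least $1/2$ to $\rho(S)$.

The vector $a=\chi_S-\chi_C$ is nonzero. It is $+1$ on the edges from the ring to $V\setminus S$, is $-1$ on the edges from the ring to $C$, and is zero elsewhere. So the ring contains an end, and $\rho(S)\ge1/2$.

Suppose that $\rho(S)<1$. Then there is exactly one contribution. Either the ring contains just one end, or its only ends are the two ends in a weak child $M$.

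There are at most $\nu$ regular sets for which $\varphi\cdot\chi_C\notin Z$. For every other regular set we have $\varphi\cdot a\in Z$, which excludes a ring with one end. So let $e,e'$ be the two edges of the weak child $M$.

Linear independence gives $a\neq\pm\chi_M$. Hence one of $e,e'$ leads into $C$ and the other leads outside $S$, and their ends in $W$ are different. Also,

$$\varphi_e-\varphi_{e'}\in Z,\qquad \varphi_e+\varphi_{e'}=\varphi\cdot\chi_M\in Z.$$

Thus $\varphi_e=\varphi_{e'}=1/2$, and $M$ is pinned. It follows that $\rho(S)\ge1$ for all but at most $\pi+\nu$ regular sets.

*Step 3: summation.* The rings, together with the maximal minor sets that lie in no ring, are pairwise disjoint subsets of $V\setminus W$. Every minor set is contained in one of them. By Steps 1 and 2, the outer ends have total weight at least

$$|\mathcal L|-(2h-1)-\frac{\pi+\nu}{2}.$$

By (P1) and $|\mathcal L|=|F|$, the inner ends have total weight at most $2h-1+(\pi+\nu)/2$. This is (1).

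Finally, let $\varepsilon=0$ and $\nu=0$. Every edge now has an inner end. Give weight $1/4$ to each inner end and $3/4$ to each outer end. Properties (P1)–(P3) hold again, and the same argument gives $|F|/4\le 2h-1+\pi/2$. This proves (2). □

### 3.3 The rounding algorithm

Put $\tau=5$ if $\varepsilon=0$, and $\tau=6$ otherwise. Start with $F=E$, $W=D$, $\beta=b$ and no sealed sets.

**Rounding Algorithm**

While $F\ne\emptyset$, find an optimal extreme point $x$ of the residual problem and perform the first step that applies.

1. *Fix.* If a free edge has integral value, fix it at that value.
2. *Round up.* If a free edge $e$ has $\varphi_e\ge1-2\varepsilon$, or has no end in $W$ and $\varphi_e\ge\varepsilon$, fix it at $\lceil x_e\rceil$. Increase $\beta_v$ by $1-\varphi_e$ at each end $v\in W$.
3. *Release.* If some $v\in W$ has $g(v)<\tau$, remove $v$ from $W$.
4. *Seal.* Form a multigraph on $W$ with one edge for each pinned set, joining the two vertices to which its free edges lead. Choose a cycle, possibly of length two. For each pinned set $M$ on the cycle, fix its two free edges at their current values. Declare $M$ sealed, in place of any sealed sets contained in it.

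Return the final vector $y$.

**Proof of Theorem 2:** We first show that some step always applies. If Steps 1–3 do not apply, then Lemma 3 gives $h\ge1$ and

$$\tau h\le4h-2+\pi+\nu.$$

We always have $\nu\le h$. If $\varepsilon=0$, then Step 2 only affects edges with no end in $W$, so $\nu=0$. In both cases $\pi\ge h+2$. The multigraph in Step 4 has no loops and more edges than vertices, so it contains a cycle.

Steps 1–3 preserve (I1) and (I2). In Step 4, each new sealed set $M$ is tight and is left with no end of a free edge. It therefore stays tight, which gives (I1). By Lemma 2, the sealed sets remain disjoint, and $\delta(M)$ contained an even number of nonintegral fixed edges before the step. The step adds two such edges at each new sealed set, two at each vertex of the cycle, and none elsewhere. This gives (I2).

After each step the current vector is feasible for the new residual problem, and $|F|+|W|$ has decreased. So the algorithm stops with a half-integral vector $y$ that covers $f$ and lies between $\lfloor x^0\rfloor$ and $\lceil x^0\rceil$.

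*Degrees when $\varepsilon=0$.* A vertex that is never released satisfies its bound. When $v$ is released, the fixed edges at $v$ have integral total value by (I2). Rounding up all its free edges would therefore give $v$ the integral degree

$$x(\delta(v))+g(v)<b_v+5.$$

Hence $y(\delta(v))\le b_v+4$. This proves (a).

*Degrees when $\varepsilon>0$.* Let $R$ be the set of edges at $v$ that are rounded up while $v\in W$. Each of them raises $\beta_v$ by at most $2\varepsilon$ and has $y_e\ge1$. Thus

$$\beta_v\le b_v+2\varepsilon\, y(R).$$

This suffices if $v$ is never released. Otherwise, let $x$ be the current point when $v$ is released, and let $A$ be the set of free edges at $v$ at that time. For $e\in A$, either $y_e=\lceil x_e\rceil\ge1$ or $y_e\le\lceil x_e\rceil-1/2$. In both cases

$$y_e-x_e\le(1-\varphi_e-\varepsilon)+\varepsilon y_e.$$

Since $A$ and $R$ are disjoint,

$$y(\delta(v))\le\beta_v+g(v)+\varepsilon\, y(A)\le b_v+6+2\varepsilon\, y(\delta(v)).$$

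This is the degree bound in (b).

*Cost when $\varepsilon>0$.* Consider the quantity

$$\varepsilon\sum_{e\notin F}c_ex_e+\sum_{e\in F}c_ex_e .$$

It equals $c(x^0)$ at the start and $\varepsilon c(y)$ at the end. It does not increase when we reoptimize, or in Steps 1, 3 and 4. In Step 2 we have $\varphi_e\ge\varepsilon$, because $1-2\varepsilon\ge\varepsilon$. Hence $\varepsilon\lceil x_e\rceil\le x_e$, and the quantity does not increase there either. This proves (b). □

**Remarks:**

1. Fixing a single edge at $1/2$ would destroy the integrality in Lemma 2, on which the counting depends. Fixing a cycle preserves it for every set that does not split a sealed set. Because sealed sets stay tight, Lemma 1 lets us work with such sets only.

2. For a proper function given by a value oracle, the cut constraints can be separated in polynomial time [4]. So for rational data the ellipsoid method solves the residual problems. To construct $\mathcal L$, perturb $x$ slightly in both directions along a vector orthogonal to the constraints found so far. One of the perturbed points violates a constraint that holds with equality at $x$ and lies outside their span. If it is a cut constraint, uncross it as in Lemma 1. The whole algorithm is therefore polynomial.

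## 4 Applications to degree bounded network design

### 4.1 Even functions and proper functions

As in [2], we round a solution for half the requirements and then double it. Since the rounded vector only has to be half-integral, Theorem 2 applies.

**Theorem 3** *Let $f$ be either an even QS function or an arbitrary proper function, and let $x\in P_f(D,b)$. There is an integral vector $z$, with $0\le z_e\le2\lceil x_e/2\rceil$, such that*

$$z(\delta(S))\ge2\lfloor f(S)/2\rfloor\quad(S\subseteq V),\qquad z(\delta(v))\le2\lceil b_v/2\rceil+8\quad(v\in D).$$

*For $0<\varepsilon\le1/3$, the degree bound may be replaced by the two bounds*

$$c(z)\le \frac{c(x)}{\varepsilon},\qquad z(\delta(v))\le\frac{b_v+13}{1-2\varepsilon}.$$

**Proof:** The function $f'=\lfloor f/2\rfloor$ is QS. If $f$ is even, this follows by scaling. If $f$ is proper, then $f'$ is proper. The vector $x/2$ covers $f'$ and satisfies the bounds $\lceil b_v/2\rceil$. Apply Theorem 2 to it and put $z=2y$. □

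In particular, if $x\le1$ then no edge is used more than twice. Taking $b_v=f(\{v\})$ gives the counterpart of [2, Theorem 15] for general graphs.

**Corollary 1** *Let $f$ be an even QS function. If some fractional cover of $f$ in $G$ has degree $f(\{v\})$ at each $v\in D$, then some integral cover $z$ satisfies*

$$f(\{v\})\le z(\delta(v))\le f(\{v\})+8,\qquad v\in D.$$

**Corollary 2** *For survivable network design with repeated edges allowed, let $\Delta^*$ be the least maximum degree of a feasible network. In polynomial time one can find a network of maximum degree at most $\Delta^*+9$ that meets every even requirement and misses every odd requirement by at most one.*

**Proof:** Find the least integer $\Delta$ for which the LP with all bounds equal to $\Delta$ is feasible. Then $\Delta\le\Delta^*$, and Theorem 3 applies. □

The next consequence scales down all degrees and all local edge connectivities of a graph by the same factor. Let $\lambda_G(u,v)$ be the maximum number of edge disjoint paths between $u$ and $v$ in $G$.

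**Corollary 3** *For every graph $G$ and real $t\ge1$, there is a multigraph $H$ using each edge of $G$ at most twice such that, for all $u\neq v$,*

$$\lambda_H(u,v)>\frac{\lambda_G(u,v)}t-2,\qquad \deg_H(v)<\frac{\deg_G(v)}t+10.$$

**Proof:** Apply Theorem 3 with $x_e=1/t$, $r_{uv}=2\lfloor\lambda_G(u,v)/(2t)\rfloor$ and $b_v=2\lceil\deg_G(v)/(2t)\rceil$. □

### 4.2 On the necessity of the conditions

If all requirements must be met exactly, neither evenness nor doubling can be dropped from Theorem 3. In both examples below, $N$ is a positive multiple of 4 and $D=\{s,t\}$.

**Odd requirements, with unlimited copies of edges.** This example is due to Lau and Singh [11]. Join each of $v_1,\dots,v_N$ to both $s$ and $t$. Let $r_{st}=N/2$, and give every other pair requirement 1. The vector $x\equiv1/2$ is feasible with $b_s=b_t=N/2$.

In an integral solution, if $v_i$ carries $p_i$ of the paths between $s$ and $t$, its degree is at least $\max\{1,2p_i\}\ge1+p_i$. So the degrees of $s$ and $t$ sum to at least $3N/2$. One of them exceeds its bound by at least $N/4$. In particular, half-integrality cannot be replaced by integrality in Theorem 2.

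**Even requirements, without repeated edges.** For $i=1,\dots,N$, take a path $s,u_i,w_i,u_i',t$ and a further vertex $v_i$ adjacent to $s$, $t$ and $w_i$. Let $r_{st}=3N/2$, and give every other pair requirement 2. Put $x_e=1/2$ on the edges $sv_i$ and $v_it$, and $x_e=1$ on all other edges.

This vector supports a flow of value $3N/2$ from $s$ to $t$. A nonempty set that avoids $s$ and $t$ either cuts one of the paths twice or consists of vertices $v_i$, so its cut has value at least 2. Hence $x$ is feasible with $b_s=b_t=3N/2$.

A feasible subgraph contains all the paths, since $u_i$ and $u_i'$ have degree 2. It also contains $q_i\in\{1,2\}$ of the edges $sv_i$, $v_it$. The $i$th part of the graph carries at most $q_i$ edge disjoint paths from $s$ to $t$, so $\sum_iq_i\ge3N/2$. The degrees of $s$ and $t$ sum to $2N+\sum_iq_i\ge7N/2$. Again one of them exceeds its bound by at least $N/4$.

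## 5 Rounding without doubled edges

The second example shows that a subgraph with constant degree error must give up some connectivity. Lemma 3 implies that a logarithmic amount is enough. Instead of sealing pinned sets, we lower all requirements by one.

**Theorem 4** *Let $f$ be a QS function and $x\in P_f(D,b)$. There is an integral vector $z$, with $\lfloor x\rfloor\le z\le\lceil x\rceil$, such that*

$$z(\delta(S))\ge f(S)-1-21\ln(2n)\quad(S\subseteq V),\qquad z(\delta(v))\le b_v+4\quad(v\in D).$$

*For $0<\varepsilon\le1/3$, the degree bound may be replaced by the two bounds*

$$c(z)\le\frac{2c(x)}\varepsilon,\qquad z(\delta(v))\le\frac{b_v+6}{1-2\varepsilon}+5.$$

**Proof:** Define $f_j(S)=f(S)-j$ for $\emptyset\ne S\ne V$, and $f_j(\emptyset)=f_j(V)=0$. We check that $f_j$ is QS. Let $S$ and $T$ overlap. If $S\cup T\ne V$, both sides of Condition 3 decrease by $2j$. If $S\cup T=V$, symmetry gives $f_j(S\setminus T)+f_j(T\setminus S)=f_j(S)+f_j(T)$.

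Run the Rounding Algorithm with $\varepsilon=0$, starting from $f_0=f$, and with Step 4 replaced by:

4′. *Relax.* Replace the current function $f_j$ by $f_{j+1}$.

No set is sealed and all fixed values are integral. The degree analysis is unchanged. It remains to bound the number of times Step 4′ is performed.

Let $x^j$ be the extreme point at which $f_j$ is replaced. Let $F_j\ne\emptyset$ be its set of free edges and $\pi_j$ its number of pinned sets. Since Steps 1–3 do not apply, (1) gives $h\le\pi_j$. Then (2) gives

$$|F_j|\le10\pi_j. \tag{4}$$

Suppose that $x^{j+1}$ is also defined, and let $M$ be pinned at $x^{j+1}$. Then $M$ is tight for $f_{j+1}$, so

$$x^{j+1}(\delta(M))=f_j(M)-1\le x^j(\delta(M))-1.$$

The two free edges at $M$ have fractional part $1/2$ in $x^{j+1}$. In $x^j$ they have the same integer parts, so each has decreased by less than $1/2$. Some other edge of $\delta(M)$ must therefore have decreased, and this edge belongs to $F_j\setminus F_{j+1}$.

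The pinned sets are disjoint, so each edge is counted for at most two of them. By (4),

$$|F_j|-|F_{j+1}|\ge\frac{\pi_{j+1}}2\ge\frac{|F_{j+1}|}{20}.$$

By Lemma 2, $|F_0|$ is the size of a laminar family, so $|F_0|<2n$. Hence Step 4′ is performed at most

$$1+\frac{\ln(2n)}{\ln(21/20)}\le1+21\ln(2n)$$

times. This proves the first assertion.

For the second assertion, let $y$ be given by Theorem 2(b). Apply the first assertion to $y$ with the bounds $\lceil y(\delta(v))\rceil$. Since $y$ is half-integral, the result satisfies $z\le\lceil y\rceil\le2y$. The stated bounds follow. □

**Remarks:**

1. If $x\le1$, then $z$ is the incidence vector of a subgraph. For proper $f$ the algorithm is polynomial, because covering $f_j$ is equivalent to covering the proper function $\max\{f_j,0\}$.

2. Two strengthenings remain open. Our purely additive degree bounds carry no guarantee for general edge costs, and we do not know whether Theorem 2(a) can be combined with a constant factor in the cost. We also do not know whether the logarithmic loss in Theorem 4 can be replaced by a constant.

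## References

[1] N. Bansal, R. Khandekar and V. Nagarajan (2009). Additive guarantees for degree-bounded directed network design, *SIAM J. Computing*, 39, 1413–1431.

[2] D. Bertsimas and C. Teo (1994). The parsimonious property of cut covering problems and its applications, MIT Sloan Working Paper 3649-94. Journal version: *Operations Research Letters*, 21 (1997), 123–132. Theorem numbers refer to the working paper.

[3] M. Fürer and B. Raghavachari (1994). Approximating the minimum-degree Steiner tree to within one of optimal, *J. Algorithms*, 17, 409–423.

[4] H.N. Gabow, M.X. Goemans and D.P. Williamson (1998). An efficient approximation algorithm for the survivable network design problem, *Mathematical Programming*, 82, 13–40.

[5] M.X. Goemans, A.V. Goldberg, S. Plotkin, D.B. Shmoys, É. Tardos and D.P. Williamson (1994). Improved approximation algorithms for network design problems, *Proc. 5th ACM-SIAM Symposium on Discrete Algorithms*, 223–232.

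[6] M.X. Goemans and D. Bertsimas (1993). Survivable networks, linear programming relaxations and the parsimonious property, *Mathematical Programming*, 60, 145–166.

[7] D.E. Hershkowitz, N. Klein and R. Zenklusen (2024). Ghost value augmentation for $k$-edge-connectivity, arXiv:2311.09941.

[8] K. Jain (2001). A factor 2 approximation algorithm for the generalized Steiner network problem, *Combinatorica*, 21, 39–60.

[9] N. Kumar and C. Swamy (2025). Almost tight additive guarantees for $k$-edge-connectivity, arXiv:2506.20906.

[10] L.C. Lau, J. Naor, M.R. Salavatipour and M. Singh (2009). Survivable network design with degree or order constraints, *SIAM J. Computing*, 39, 1062–1087.

[11] L.C. Lau and M. Singh (2013). Additive approximation for bounded degree survivable network design, *SIAM J. Computing*, 42, 2217–2242.

[12] L.C. Lau and H. Zhou (2015). A unified algorithm for degree bounded survivable network design, *Mathematical Programming*, 154, 515–532.

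[13] A. Louis and N.K. Vishnoi (2009). Improved algorithm for degree bounded survivable network design problem, arXiv:0911.4544.

[14] M. Singh and L.C. Lau (2015). Approximating minimum bounded degree spanning trees to within one of optimal, *J. ACM*, 62, Article 1.
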